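\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{Exact Variable Selection in High Dimensional Linear Regressions with Unstable Coefficients and Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
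We study the selection of regressors when the regression coefficients and the correlations among the candidates both change over time. Chudik, Pesaran and Sharifvaghefi (2024) show that, if no signal is hidden, the One Covariate at a Time Multiple Testing (OCMT) method finds an approximating model, which may contain pseudo-signals. We show how to find the true model, and determine when this is possible. With $N$ candidates, $T$ observations and a bounded number of signals, the minimax threshold for the average marginal effects is of order $\sqrt{\ln N/T}+\cC_T$. Here $\cC_T$ averages the products of nearby changes in the coefficients and in the second moments of the regressors. Either of these can vary arbitrarily if the other is stable, and as many as $\sqrt{T\ln N}$ common breaks at unknown dates leave the rate unchanged. The threshold is attained by averaging constant gain recursions run forward and backward in time. We allow for hidden signals, any number of pseudo-signals and exponentially large $N$, and need only conditional fourth moments. We also show that a single common break defeats every selection rule that ignores the order of the observations, including OCMT, Lasso and boosting on unweighted data.
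\end{abstract}

\section{Introduction}

Instability is a well documented feature of economic time series regressions (Stock and Watson, 1996). An event that shifts the effect of one variable on another is also likely to shift the correlations among the explanatory variables. An investigator choosing a few regressors from a long list therefore faces two kinds of change at once.

Chudik, Pesaran and Sharifvaghefi (2024), henceforth CPS, allow for both. They analyse the OCMT method of Chudik, Kapetanios and Pesaran (2018), applied to unweighted observations. Their main theorem says that OCMT retains all the signals and discards all the noise variables with probability tending to one. It assumes a fixed number of signals, exponential tails, polynomial growth of $N$, and average effects of order $T^{-\vartheta}$ with $\vartheta<1/2$. It rules out hidden signals, which enter the model but are on average uncorrelated with the target. It does not remove pseudo-signals, which are correlated with the target but never enter the model. Their second theorem shows that the least squares coefficients of the pseudo-signals vanish if these number $T^d$ with $d<1/2$, and if either the mean coefficients or the second moments of the regressors are constant. This leaves open whether the true model can be recovered when both vary.

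We answer this question. Theorem \ref{th:main} gives a procedure that, for a bounded number of signals, selects exactly the true model once the average marginal effects exceed a multiple of
\begin{equation}\label{eq:rate}
\sqrt{\frac{\ln N}{T}}+\cC_T .
\end{equation}
We call $\cC_T$ the \emph{co-instability}. It is large only if the coefficients and the second moments change often and at about the same dates. The theorem holds in finite samples, and places no smoothness condition on either path and no condition on the spacing of breaks. It needs neither the exclusion of hidden signals, nor a limit on the number of pseudo-signals, nor exponential tails. It does require rank and orthogonality conditions that refer to individual dates rather than to pooled moments. Theorem \ref{th:many} lets the number of signals grow almost as fast as $T^{1/3}$ with no change in the first term of (\ref{eq:rate}).

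Theorem \ref{th:lower} shows that neither term of (\ref{eq:rate}) can be improved. In particular, no method recovers the true model under the assumptions of CPS alone. The theorem also qualifies their advice to use unweighted observations for selection. That advice suits the approximating model, but any rule that treats the dates symmetrically can miss the true model with probability one half after a single break.

Among related results, Kapetanios, Sarafidis and Ventouri (2026) obtain exact selection with a stepwise variant of OCMT, for constant coefficients. Yousuf and Ng (2021), Bodelet et al.\ (2026) and Zhu (2026) estimate or screen the coefficients at a given date, which requires local smoothness and gives nonparametric rates. Mies (2023) estimates time averages of parameters at the rate $\sqrt T$ in fixed dimension. The closest high dimensional result is that of Kim and Shin (2023), who estimate the average coefficients of a continuous time regression at the rate $(\ln N)^{3/2}/\sqrt T$ when sparsity is bounded. They assume diffusion coefficients and a H\"older continuous covariance matrix with a sparse inverse. Their model is not nested in ours and their method is cheaper, but it concerns paths whose co-instability is negligible.

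Our procedure is built from known parts. The recursion is that of Widrow and Hoff (1960), whose use under time variation is studied by Moulines, Priouret and Roueff (2005). Averaging its iterates follows Polyak and Juditsky (1992) and, for a constant gain, Gy\"orfi and Walk (1996). Filtering in both directions to cancel a lag is classical, and averaging local estimates instead of pooling parallels the mean group estimator of Pesaran and Smith (1995). We clip in the manner of Catoni (2012), and compare specifications in the spirit of Leamer (1983) and Lepskii (1991). Biases of product form, and lower bounds that perturb two nuisance functions together, are familiar from Robins et al.\ (2009); Wieck-Sosa, Haddad and Ramdas (2025) use product conditions for nonstationary series. What is new, to our knowledge, is the bias bound for arbitrary paths in Lemma \ref{le:bias} and the resulting characterization of exact selection.

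Section \ref{sec:model} presents the model and Section \ref{sec:proc} the procedure. Section \ref{sec:prop} gives the assumptions and the selection results, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:conc} some closing comments. All proofs are in the theory supplement.

\medskip
\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_\infty$ is the largest absolute entry. A subscript $G$ extracts the subvector or principal submatrix indexed by the set $G$. Clipping at the level $M$ is written $\psi_M(z)=\max\{-M,\min(z,M)\}$. The letters $c$ and $C$ stand for positive constants.

\section{Model specification and co-instability}\label{sec:model}

The target variable is generated by
\begin{equation}\label{eq:dgp}
y_t=\sum_{i\in\cS}\beta_{it}x_{it}+u_t,\qquad t=1,2,\dots,T,
\end{equation}
where $x_t=(x_{1t},\dots,x_{Nt})'$ is observed and $\cS$ is the unknown set of $k$ signals. Put $\beta_{it}=0$ for $i\notin\cS$, and let
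\[
\mu_t=\E(\beta_t),\qquad \Sigma_t=\E(x_tx_t'),\qquad \theta_t=\E(x_ty_t).
\]
As in CPS, the average marginal effects are the entries of $\bar\beta=T^{-1}\sum_t\mu_t$, and the average net effects are those of $\bar\theta=T^{-1}\sum_t\theta_t$. A covariate outside $\cS$ is a noise variable if $\bar\theta_i=O(T^{-1/2})$, and a pseudo-signal otherwise. A signal is hidden if $\bar\theta_i=O(T^{-1/2})$. If the parameters follow exogenous persistent processes, such as random walks, all expectations and probabilities can be read as conditional on their paths.

The next example shows why pooling the sample does not remove pseudo-signals.

\begin{example}\label{ex:one}
Let $y_t=\beta_{1t}x_{1t}+u_t$, where $x_{1t}$ and $x_{2t}$ have zero means and unit variances and are independent of $u_t$. In the first half of the sample $\beta_{1t}=1/2$ and the two covariates have correlation $1/4$. In the second half these values are $3/2$ and $3/4$. Then $\bar\theta=(1,5/8)'$, and the pooled regression on both covariates has population coefficients $(11/12,\,1/6)'$, although $x_{2t}$ never enters the model.
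\end{example}

The analysis involves three constants: a bound $K\ge\max(k,1)$ on the number of signals, a bound $B\ge1$ on moments, and a lag $q\ge1$ beyond which serial dependence is negligible. The martingale difference setting of CPS has $q=1$. Let
\[
\cG=\{\cS\cup J:\ J\subseteq\{1,\dots,N\},\ |J|\le K\},\qquad \rho=1-\frac1{4KB^4}.
\]
Write $\Delta\mu_t=\mu_t-\mu_{t-q}$ and $\Delta\Sigma_t=\Sigma_t-\Sigma_{t-q}$ for $q<t\le T$, and set both to zero for all other $t$. The co-instability is
\begin{equation}\label{eq:C}
\cC_T=\max_{G\in\cG}\ \frac1T\sum_{t}\sum_{h\in\mathbb Z}\rho^{|h|}\,\|\Delta\mu_t\|\,\|\Delta\Sigma_{G,t+hq}\|.
\end{equation}
Since $\sum_h\rho^{|h|}\le2/(1-\rho)$, it satisfies
\begin{equation}\label{eq:V}
\cC_T\le8KB^4\cV_T,\qquad\text{where}\quad \cV_T=\max_{G\in\cG}\max_{h\in\mathbb Z}\ \frac1T\sum_t\|\Delta\mu_t\|\,\|\Delta\Sigma_{G,t+hq}\|.
\end{equation}

For illustration take $q=1$, fixed $K$ and $B$, and bounded paths. Then $\cC_T=0$ if one of the two paths is constant, as in the second theorem of CPS. If one path has at most $m$ breaks, then $\cC_T=O(m/T)$ whatever the other does. If the increments of $\mu_t$ are on average $O(T^{-1/2})$, as for a rescaled random walk, then $\cC_T=O(T^{-1/2})$ for every path $\Sigma_t$. The same order results if both paths move by $O(T^{-1/4})$ in every period.

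\section{Parameter instability and two-sided averaging}\label{sec:proc}

We estimate the coefficients at every date with a recursion of short memory, and then average over dates. The individual estimates are not consistent, but averaging removes their noise. A forward recursion lags behind a change in $\mu_t$, by an amount that depends on the second moments just after the change. A backward recursion errs in the opposite direction, by an amount that depends on the second moments just before it. Summed over dates, the two errors cancel unless $\Sigma_t$ changes nearby.

For a confidence parameter $\ell\ge1$, set
\begin{equation}\label{eq:tune}
\eta=\frac1{4KB^3},\qquad r=\sqrt{\frac{q\ell}{T}},\qquad L=\lceil4KB^4\ln(1/r)\rceil,\qquad M=\frac{5B^4q}{r}.
\end{equation}
Divide the sample into the blocks $I_j=\{t\le T:(j-1)qL<t\le jqL\}$ for $j=1,\dots,R$, where $R=\lceil T/(qL)\rceil$, and let $I_0=I_{R+1}=\emptyset$. Let $\cP$ be a set of candidates, by default $\{1,\dots,N\}$.

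\medskip
\noindent\textbf{The two-sided averaging procedure}
\begin{enumerate}
\item For a set $G$ of at most $2K$ covariates and for each block $j$, run the recursions
\begin{align*}
b_t^+&=b_{t-q}^++\eta\,x_{G,t}(y_t-x_{G,t}'b_{t-q}^+), && t\in I_{j-1}\cup I_j,\\
b_t^-&=b_{t+q}^-+\eta\,x_{G,t}(y_t-x_{G,t}'b_{t+q}^-), && t\in I_j\cup I_{j+1}.
\end{align*}
They are restarted for every $j$, with the value zero outside the stated ranges. Put $Z_j=\frac12\sum_{t\in I_j}(b_t^++b_t^-)$.

\item For a unit vector $v\in\mathbb R^G$, compute
\begin{equation}\label{eq:est}
\hat\beta_\ell(G,v)=\frac1T\sum_{j=1}^R\psi_M(v'Z_j).
\end{equation}
Let $\hat\beta(G)\in\mathbb R^N$ be zero outside $G$. For $i\in G$, its $i$th entry is (\ref{eq:est}) with $v$ the coordinate vector of covariate $i$.

\item Among the sets $S\subseteq\cP$ with $|S|\le K$, find a set $\tilde S$ that minimizes the sensitivity to added regressors,
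\[
D(S)=\max_{J\subseteq\cP,\ |J|\le K}\|\hat\beta(S\cup J)-\hat\beta(S)\|_\infty .
\]

\item Put $\hat\beta=\hat\beta(\tilde S)$ and, for a threshold $\tau$, select $\hat\cS=\{i:|\hat\beta_i|>\tau\}$.
\end{enumerate}

For fixed $K$ this takes $O(T|\cP|^{2K})$ operations. If there are no hidden signals, the cost can be reduced by taking $\cP$ to be the set chosen by OCMT, or by its clipped counterpart
\begin{equation}\label{eq:screen}
\hat\cP=\Big\{i:\ \Big|T^{-1}\sum_{t=1}^T\psi_{2B/r}(x_{it}y_t)\Big|>12Br\Big\}.
\end{equation}

\section{Properties of the procedure under parameter instability}\label{sec:prop}

Let $(\cF_t)_{t\in\mathbb Z}$ be a filtration to which $(x_t,y_t)$ is adapted, and write $\E_t=\E(\,\cdot\,|\cF_{t-q})$.

\subsection{Assumptions}

\begin{assumption}[Coefficients and second moments]\label{as:one}
For every $G\in\cG$:
(a) $\|\mu_t\|$, $\|\theta_{G,t}\|$ and $\|\Sigma_{G,t}\|$ are at most $B$ for all $t$;
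(b) $\lambda_{\min}(\Sigma_{G,t})\ge1/B$ for all $t$;
(c) $T^{-1}\sum_t\|\theta_{G,t}-\Sigma_{G,t}\mu_{G,t}\|\le BT^{-1/2}$.
\end{assumption}

\begin{assumption}[Dependence and tails]\label{as:two}
The variables $x_{it}^4$ and $x_{it}^2y_t^2$ are integrable. Let $\cE_t\in\cF_{t-q}$ be the event that, for all $G\in\cG$ and all unit vectors $a$,
\begin{gather*}
\|\E_t(x_{G,t}x_{G,t}')-\Sigma_{G,t}\|\le T^{-1/2},\qquad \|\E_t(x_{G,t}y_t)-\theta_{G,t}\|\le T^{-1/2},\\
\E_t[(a'x_{G,t})^4]\le B^2,\qquad \E_t[(a'x_{G,t})^2y_t^2]\le B^2 .
\end{gather*}
The event $\cE=\bigcap_{t=1}^T\cE_t$ has probability at least $1-\pi_T$.
\end{assumption}

Assumption \ref{as:one}(b) concerns sets of at most $2K$ covariates, so every covariate may be correlated with the signals. Some rank condition at each date is needed, since the data say nothing about the separate coefficients of two regressors while they coincide.

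When the coefficients are independent of the covariates, the vector in Assumption \ref{as:one}(c) is $\E(x_{G,t}u_t)$. CPS bound only its time average, which is too weak to identify $\cS$. To see this, rewrite Example \ref{ex:one} with the constant coefficients $(11/12,1/6)$. The new error is orthogonal to both covariates on average, and $x_{2t}$ has become a signal.

Under the martingale difference conditions of CPS, the first line of Assumption \ref{as:two} holds with $q=1$ and zero error. Larger $q$ accommodates serial dependence, as explained in Remark \ref{re:mix}.

We also require
\begin{equation}\label{eq:size}
r\le1/16\qquad\text{and}\qquad5KB^4\,r\ln(1/r)\le1 .
\end{equation}
For fixed $K$ and $B$ this only says that $q\ell\le cT$. If (\ref{eq:size}) holds for some $\ell$, it holds for all smaller $\ell\ge1$.

\subsection{Variable selection consistency}

\begin{theorem}\label{th:main}
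Let $y_t$ be generated by (\ref{eq:dgp}), and suppose that Assumptions \ref{as:one} and \ref{as:two} hold. Let $0<p<1$, suppose that $\ell=K\ln(8N)+\ln(1/p)$ satisfies (\ref{eq:size}), and put
\[
\delta_T=105B^4\sqrt{q\ell/T}+2KB^5\cC_T .
\]
With probability at least $1-p-\pi_T$, the following hold for every $\cP\supseteq\cS$ and every $\tau\ge3\delta_T$.
\begin{enumerate}
\item[(i)] $\|\hat\beta-\bar\beta\|_\infty\le3\delta_T$.
\item[(ii)] No pseudo-signal and no noise variable is selected, and every signal with $|\bar\beta_i|>2\tau$ is selected, whether hidden or not.
\end{enumerate}
In particular, if $\min_{i\in\cS}|\bar\beta_i|>2\tau\ge6\delta_T$, then $\Pr(\hat\cS=\cS)\ge1-p-\pi_T$.
\end{theorem}

With $K$, $B$ and $q$ fixed and $p=1/N$, the order of $\delta_T$ is (\ref{eq:rate}) throughout the range $\ln N\le cT$. Parts (i) and (ii) do not assume a minimum signal strength, so weak signals do not disturb the selection of the others. Part (i) replaces the rate $T^{(d-1)/2}$ in the second theorem of CPS by one that does not depend on the number of pseudo-signals.

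\begin{remark}
The estimator $\hat\beta$ does not use $\cC_T$; only the threshold needs an upper bound on it. If $k$ is known and $\min_{i\in\cS}|\bar\beta_i|>6\delta_T$, then by part (i) the $k$ largest $|\hat\beta_i|$ identify $\cS$.
\end{remark}

\begin{remark}\label{re:mix}
Let $K$ be fixed, and let $x_{it}$ and $y_t$ have bounded eighth moments. Let $\alpha(q)$ bound the strong mixing coefficient between $\cF_{t-q}$ and $(x_{it},x_{jt},y_t)$ for all $i,j,t$. For a function $\zeta$ of this triple, $\E|\E_t\zeta-\E\zeta|\le6\{\alpha(q)\E\zeta^2\}^{1/2}$ (McLeish, 1975, Lemma 2.1). Apply this with Markov's inequality to $x_{it}x_{jt}$, $x_{it}y_t$, $x_{it}^4$ and $x_{it}^2y_t^2$. It follows that Assumption \ref{as:two} holds with a fixed $B$ and $\pi_T\le CN^2T^{3/2}\alpha(q)^{1/2}$. Under geometric mixing it suffices to take $q$ of order $\ln(NT)$.
\end{remark}

If the co-instability is large, or parts (b) and (c) of Assumption \ref{as:one} fail, the screening step still delivers an approximating model. This is a routine consequence of clipping.

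\begin{proposition}\label{pr:screen}
Suppose that Assumptions \ref{as:one}(a) and \ref{as:two} hold, that $\ell=K\ln(8N)+\ln(1/p)$, and that $r\le1$. With probability at least $1-p-\pi_T$, the set $\hat\cP$ in (\ref{eq:screen}) contains every $i$ with $|\bar\theta_i|>18Br$ and no $i$ with $|\bar\theta_i|\le6Br$.
\end{proposition}

We now specialize to the setting of CPS. The common hypotheses of the next result are contained in their Assumptions 1(a)--(c), 2 and 3. The tuning requires no knowledge of the process beyond $K$.

\begin{corollary}\label{co:cps}
Let $k\le K$ be fixed and $N=O(T^\kappa)$ for some $\kappa>0$. Suppose that the process $\{\beta_t\}$ is independent of $\{x_t,u_t\}$, and that the conditional means of $x_{it}x_{jt}$, $x_{it}u_t$ and $\beta_{it}$ given the joint past equal their unconditional means. Suppose that $x_{it}$, $\beta_{it}$ and $u_t$ have tail probabilities at most $C\exp(-cz^s)$ at every $z>0$, for some $s>0$. Let $\min_{i\in\cS}|\bar\beta_i|\ge cT^{-\vartheta}$ with $\vartheta<1/2$. Choose
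\[
q=1,\qquad B=\exp(\sqrt{\ln T}),\qquad p=\exp(-\ln^2T),\qquad \tau=B^{10}T^{-1/2},
\]
and $\ell$ as in Theorem \ref{th:main}. Each conclusion below has probability $1-O(T^{-a})$ for every $a>0$.
\begin{enumerate}
\item[(i)] If $|\bar\theta_i|\ge cT^{-\vartheta}$ for the signals and $|\bar\theta_i|\le CT^{-1/2}$ for the noise variables, then $\hat\cP$ contains all the signals and no noise variable.
\item[(ii)] If $\lambda_{\min}(\Sigma_{G,t})\ge c$ for all $t$ and $G\in\cG$, and if $\cV_T$ and $\max_iT^{-1}\sum_t|\E(x_{it}u_t)|$ are $O(T^{-1/2})$, then the procedure with $\cP=\{1,\dots,N\}$ gives $\hat\cS=\cS$.
\end{enumerate}
\end{corollary}

Part (i) is the conclusion of the main theorem of CPS. Part (ii) replaces the approximating model by the true model and drops the condition on net effects.

\subsection{A growing number of signals}

The first term of $\delta_T$ contains a factor $\sqrt K$. When there are no weak signals, it can be removed by testing groups of added regressors jointly. Put $\ell_n=2n\ln(4N/p)$. For disjoint sets $S$ and $J$ with $|S|\le K$ and $1\le|J|=n\le K$, define
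\[
W(S,J)=n^{-1/2}\max_v\hat\beta_{\ell_n}(S\cup J,v),
\]
where $v$ ranges over the vectors with entries $\pm n^{-1/2}$ on $J$ and zero on $S$. Let $\check\cS$ be a set $S$ of smallest size such that $W(S,J)\le\tau$ for all such $J$. If there is none, let $\check\cS=\emptyset$.

\begin{theorem}\label{th:many}
Suppose that Assumptions \ref{as:one} and \ref{as:two} hold, that $0<p<1$, and that $\ell_K$ satisfies (\ref{eq:size}). If
\[
\tfrac12\min_{i\in\cS}|\bar\beta_i|\ >\ \tau\ \ge\ 105B^4\sqrt{\frac{2q\ln(4N/p)}{T}}+2KB^5\cC_T,
\]
then $\Pr(\check\cS=\cS)\ge1-p-\pi_T$.
\end{theorem}

For fixed $B$, condition (\ref{eq:size}) holds eventually if $K^3q\ln(4N/p)\ln^2T=o(T)$.

\section{Limits to selection by OCMT, Lasso and other rules}\label{sec:lower}

Let $\cM(m,d_\beta,d_\Sigma,\underline\beta)$ be the class of processes (\ref{eq:dgp}) with the following properties. The variables $\beta_t$, $x_t$ and $u_t$ are independent of each other and over time, and $u_t$ is standard normal. Assumptions \ref{as:one} and \ref{as:two} hold with $K=2$, $B=4$, $q=1$ and $\pi_T=0$. The pair $(\mu_t,\Sigma_t)$ changes at no more than $m$ dates, with $\|\Delta\mu_t\|\le d_\beta$ and $\|\Delta\Sigma_t\|\le d_\Sigma$. Finally, $\min_{i\in\cS}|\bar\beta_i|\ge\underline\beta$.

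A selection rule, possibly randomized, is \emph{order invariant} if its distribution given the data is unchanged by permuting the $T$ observations $(x_t,y_t)$. Examples are OCMT with any number of stages and its stepwise variants, when based on conventional $t$-ratios. Others are Lasso, adaptive Lasso, boosting and best subset regression on unweighted data, tuned by an information criterion or by cross-validation with random folds.

\begin{theorem}\label{th:lower}
Let $4\le N\le e^T$.
\begin{enumerate}
\item[(i)] Let $0\le m\le T$, $0<d_\beta\le1$ and $0<d_\Sigma\le1/2$. If
\[
\underline\beta\le\max\Big\{\frac12\sqrt{\frac{\ln N}{T}},\ \frac{m\,d_\beta d_\Sigma}{24\,T}\Big\},
\]
then every selection rule $\hat\cS$ has $\sup\Pr(\hat\cS\ne\cS)\ge3/8$, where the supremum is over $\cM(m,d_\beta,d_\Sigma,\underline\beta)$.
\item[(ii)] Every order invariant rule has $\sup\Pr(\hat\cS\neq\cS)\ge1/2$ over $\cM(1,1,1/2,1/6)$, however large $T$ is.
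\end{enumerate}
\end{theorem}

On the class in part (i), $\cV_T\le m d_\beta d_\Sigma/T$. By (\ref{eq:V}) and Theorem \ref{th:main}, for $\ln N\le cT$ the minimax threshold for exact selection is therefore of order
\[
\sqrt{\frac{\ln N}{T}}+\frac{m\,d_\beta d_\Sigma}{T},
\]
uniformly in the number and the sizes of the changes. With breaks of fixed size, the rate for stable parameters survives if and only if $m=O(\sqrt{T\ln N})$.

The processes used to prove part (ii) have strong signals, none of them hidden, and satisfy the assumptions of the main theorem of CPS. On that class, Theorem \ref{th:main} gives an error probability that decays exponentially in $T$ when $\ln N=o(T)$.

\section{Concluding remarks}\label{sec:conc}

The true model can be selected under very general parameter instability, and the price is governed by the changes that the coefficients and the correlations undergo together. Exact selection has to use the order of the observations, even though screening for an approximating model does not.

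Our results are theoretical. The constants are conservative, and a data driven choice of the gain and the threshold would be needed in applications. The search over subsets is expensive unless $K$ or the screened set is small. We have not determined the best dependence on $K$ of the co-instability term.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bodelet, J., La Vecchia, D., Lederer, J. and Ch\'en, O. Y. (2026). Local inference for high-dimensional time series. arXiv:2611.09676.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 48, 1148--1185.

Chudik, A., Kapetanios, G. and Pesaran, M. H. (2018). A one covariate at a time, multiple testing approach to variable selection in high-dimensional linear regression models. \emph{Econometrica} 86, 1479--1512.

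Chudik, A., Pesaran, M. H. and Sharifvaghefi, M. (2024). Variable selection in high dimensional linear regressions with parameter instability. arXiv:2312.15494.

Gy\"orfi, L. and Walk, H. (1996). On the averaged stochastic approximation for linear regression. \emph{SIAM Journal on Control and Optimization} 34, 31--61.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

Kapetanios, G., Sarafidis, V. and Ventouri, A. (2026). Model selection in high-dimensional linear regression using boosting with multiple testing. arXiv:2602.19705.

Kim, D. and Shin, M. (2023). High-dimensional time-varying coefficient estimation. arXiv:2202.08419.

Leamer, E. E. (1983). Let's take the con out of econometrics. \emph{American Economic Review} 73, 31--43.

Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.

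McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Annals of Probability} 3, 829--839.

Mies, F. (2023). Functional estimation and change detection for nonstationary time series. \emph{Journal of the American Statistical Association} 118, 1011--1022.

Moulines, E., Priouret, P. and Roueff, F. (2005). On recursive estimation for time varying autoregressive processes. \emph{Annals of Statistics} 33, 2610--2654.

Pesaran, M. H. and Smith, R. (1995). Estimating long-run relationships from dynamic heterogeneous panels. \emph{Journal of Econometrics} 68, 79--113.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization} 30, 838--855.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

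Stock, J. H. and Watson, M. W. (1996). Evidence on structural instability in macroeconomic time series relations. \emph{Journal of Business and Economic Statistics} 14, 11--30.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Transactions on Information Theory} 55, 5728--5741.

Widrow, B. and Hoff, M. E. (1960). Adaptive switching circuits. \emph{IRE WESCON Convention Record} 4, 96--104.

Wieck-Sosa, M., Haddad, M. F. C. and Ramdas, A. (2025). The dynamic generalized covariance measure for conditional independence testing with nonstationary time series. arXiv:2504.21647.

Yousuf, K. and Ng, S. (2021). Boosting high dimensional predictive regressions with time varying parameters. \emph{Journal of Econometrics} 224, 60--87.

Zhu, H. (2026). Ultra-high-dimensional spot support screening in continuous-time regression. arXiv:2608.08582.

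}

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S-\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\textbf{\large Theory Supplement}\end{center}

Section \ref{sec:pt} proves the results in the text. The upper bounds rest on Lemma \ref{le:dev}, which is established in Section \ref{sec:ml}. Section \ref{sec:sl} contains an inequality for clipped sums.

\section{Proofs of the theorems}\label{sec:pt}

\subsection{Proof of Theorem \ref{th:main}}

There are at most $2K(N+1)^K$ pairs $(G,i)$ with $i\in G\in\cG$, and $4K(N+1)^Ke^{-\ell}\le p$. By Lemma \ref{le:dev} and a union bound, with probability at least $1-p-\pi_T$,
\begin{equation}\label{eq:good}
\|\hat\beta(G)-\bar\beta\|_\infty\le\delta_T\qquad\text{for all }G\in\cG.
\end{equation}
Here we have used that both vectors vanish outside $G$.

Suppose that (\ref{eq:good}) holds and $\cP\supseteq\cS$. Then $D(\tilde S)\le D(\cS)\le2\delta_T$. Taking $J=\cS$ in the definition of $D(\tilde S)$, and noting that $\tilde S\cup\cS\in\cG$, we obtain
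\[
\|\hat\beta-\bar\beta\|_\infty\le\|\hat\beta(\tilde S)-\hat\beta(\tilde S\cup\cS)\|_\infty+\|\hat\beta(\tilde S\cup\cS)-\bar\beta\|_\infty\le3\delta_T .
\]
This is (i). If $i\notin\cS$, then $|\hat\beta_i|\le3\delta_T\le\tau$. If $|\bar\beta_i|>2\tau$, then $|\hat\beta_i|>2\tau-3\delta_T\ge\tau$. This is (ii). \qed

\subsection{Proof of Theorem \ref{th:many}}

As in Wainwright (2009), we count competing sets by their distance from $\cS$. For $1\le n\le K$, consider the pairs $(G,v)$ such that $G\supseteq\cS$, $|G\setminus\cS|\le n$, and $v\in\mathbb R^G$ has exactly $n$ nonzero entries, each equal to $\pm n^{-1/2}$. There are at most $(N+1)^n(2N)^n\le(2N)^{2n}$ of them, and
\[
\sum_{n\ge1}2(2N)^{2n}e^{-\ell_n}=2\sum_{n\ge1}(p^2/4)^n\le p.
\]
Since $\ell_n=n\ell_1$, Lemma \ref{le:dev} shows that, with probability at least $1-p-\pi_T$, all these pairs satisfy
\[
n^{-1/2}\,|\hat\beta_{\ell_n}(G,v)-v'\bar\beta_G|\le\tau .
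\]
On this event $W(\cS,J)\le\tau$ for every admissible $J$, because $\bar\beta$ vanishes on $J$.

Now let $S\ne\cS$ with $|S|\le k$. The set $J=\cS\setminus S$ has some size $n\ge1$, and $|S\setminus\cS|\le n$. Take $G=S\cup J$, and let $v$ carry the signs of $\bar\beta$ on $J$. This pair is one of those counted above, so
\[
W(S,J)\ge n^{-1}\sum_{i\in J}|\bar\beta_i|-\tau>\tau .
\]
Hence $\cS$ is the only set of size at most $k$ that passes all the tests. \qed

\subsection{Proof of Theorem \ref{th:lower}}

\emph{The first term in (i).} Let the $x_{it}$ be independent symmetric signs, and put $\beta=\frac12\sqrt{\ln N/T}\le\frac12$. Let $\PP_i$ be the law of the data when $y_t=\beta x_{it}+u_t$, and $\PP_0$ the law when $y_t=u_t$. The likelihood ratio $d\PP_i/d\PP_0$ has second moment $e^{T\beta^2}=N^{1/4}$ under $\PP_0$. Some $i$ has $\PP_0(\hat\cS=\{i\})\le1/N$. For this $i$, the Cauchy--Schwarz inequality gives $\PP_i(\hat\cS=\{i\})\le N^{-3/8}<5/8$.

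\emph{Two observationally equivalent models.} For $\xi\in\{-1,0,1\}^T$, define $\PP_\xi$ as follows. The $x_{it}$ with $i\ne2$ are independent symmetric signs, and $x_{2t}=\omega_tx_{1t}$, where $\omega_t$ is an independent sign with mean $(1+d_\Sigma\xi_t)/2$. The target is
\[
y_t=(1+d_\beta\xi_t/2)\,x_{1t}+u_t .
\]
Here $\cS=\{1\}$, $\bar\beta_1\ge1/2$, $\|\Delta\mu_t\|\le d_\beta$ and $\|\Delta\Sigma_t\|\le d_\Sigma$.

Now draw the $\xi_t$ independently, with $\Pr(\xi_t=1)=\Pr(\xi_t=-1)=\alpha/2$, where $0<\alpha\le1$. Since $\Pr(\omega_t=1|\xi_t)=(3+d_\Sigma\xi_t)/4$, we have
\[
\Pr(\omega_t=1)=\tfrac34,\qquad \E(\xi_t|\omega_t=1)=\alpha d_\Sigma/3,\qquad \E(\xi_t|\omega_t=-1)=-\alpha d_\Sigma .
\]
Define a second model $\PP_*$, with covariates of the same form and $\E(\omega_t)=1/2$. Let $\xi_t^+$ and $\xi_t^-$ have the conditional laws of $\xi_t$ given $\omega_t=1$ and $\omega_t=-1$, and let them be independent of everything else. Use the random coefficients
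\[
\beta_{1t}=1+d_\beta(\xi_t^++\xi_t^-)/4,\qquad \beta_{2t}=d_\beta(\xi_t^+-\xi_t^-)/4 .
\]
In this model $\mu_t$ and $\Sigma_t$ are constant, $\cS=\{1,2\}$, and
\[
\bar\beta_1=1-\alpha d_\beta d_\Sigma/6,\qquad \bar\beta_2=\alpha d_\beta d_\Sigma/3 .
\]
When $\omega_t=\pm1$, we have $y_t=(1+d_\beta\xi_t^\pm/2)x_{1t}+u_t$. Thus $x_t$, and $y_t$ given $x_t$, have the same laws under $\PP_*$ as under the mixture of the $\PP_\xi$. The observations are independent over time under both, so the two laws of the data coincide. Consequently every rule satisfies
\begin{equation}\label{eq:mix}
\E_\xi\,\PP_\xi(2\in\hat\cS)+\PP_*(2\notin\hat\cS)=1 .
\end{equation}

\emph{The assumptions.} In all the models above the eigenvalues of $\Sigma_t$ lie in $[1/4,7/4]$, $\|\mu_t\|\le2$ and $\theta_t=\Sigma_t\mu_t$. For a unit vector $a$, and given $\omega_t$ where it appears, $a'x_t$ is a weighted sum of independent symmetric signs with variance at most $2$. Hence $\E(a'x_t)^4\le12$. Also $|y_t-u_t|\le3/2$, so $\E[(a'x_t)^2y_t^2]\le2(9/4+1)<16$, which implies $\|\theta_t\|\le4$. Thus Assumptions \ref{as:one} and \ref{as:two} hold with the stated constants.

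\emph{The second term in (i).} We may assume $m\ge1$. Take $\alpha=m/(8T)$, so that $\bar\beta_2=md_\beta d_\Sigma/(24T)$ under $\PP_*$. The sequence $\xi$ changes value at most twice for each nonzero entry, so its expected number of changes is at most $m/4$. By Markov's inequality, $\PP_\xi$ belongs to the class with probability at least $3/4$. If $e$ denotes the supremum of the error probability over the class, then (\ref{eq:mix}) gives $1\le(e+1/4)+e$. Hence $e\ge3/8$.

\emph{Part (ii).} Take $\alpha=1$, $d_\beta=1$ and $d_\Sigma=1/2$, so that $\bar\beta_2=1/6$ under $\PP_*$ and every $\xi_t$ is $\pm1$. For an order invariant rule, $\PP_\xi(2\in\hat\cS)$ is unchanged when the entries of $\xi$ are sorted. A sorted sequence has at most one break, so (\ref{eq:mix}) gives $1\le2e$. \qed

\subsection{Proofs of Proposition \ref{pr:screen} and Corollary \ref{co:cps}}

\begin{proof}[Proof of Proposition \ref{pr:screen}]
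Fix $i$ and take $G=\cS\cup\{i\}$. Let $W_t$ be the entry for covariate $i$ of the vector $g_t$ defined at the start of Section \ref{sec:ml}. By (\ref{eq:cond}), Lemma \ref{le:clip} applies with $w_t=\theta_{it}$, $\nu=q$, $\epsilon=r$, $\sigma^2=2B^2$ and $M=2B/r$. Except with probability $2e^{-\ell}$, the clipped average of the $W_t$ therefore differs from $\bar\theta_i$ by at most $r+Br+4Br\le6Br$. On $\cE$ we have $W_t=x_{it}y_t$ for all $t$, and $2Ne^{-\ell}\le p$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:cps}]
Let $\cF_t$ be generated by $(x_{t'},u_{t'},\beta_{t'})$ for $t'\le t$. Independence of the two processes gives
\[
\E_t(\beta_{jt}x_{it}x_{jt})=\E_t(\beta_{jt})\,\E_t(x_{it}x_{jt})=\E(\beta_{jt})\,\E(x_{it}x_{jt}).
\]
So the first line of Assumption \ref{as:two} holds with zero error, and $\theta_t-\Sigma_t\mu_t=\E(x_tu_t)$.

Let $\zeta$ be $x_{it}^4$ or $x_{it}^2y_t^2$. The tail bounds and H\"older's inequality give $(\E\zeta^n)^{1/n}\le Cn^{6/s}$ for all $n\ge1$. With $n=\lceil\ln T\rceil$, the inequalities of Markov and Jensen yield, for large $T$,
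\[
\Pr(\E_t\zeta>B)\le(Cn^{6/s}/B)^n\le\exp\{-\tfrac12(\ln T)^{3/2}\}.
\]
If $\E_t\zeta\le B$ for all these $\zeta$, both moments in the second line of Assumption \ref{as:two} are at most $4K^2B$, which is at most $B^2$ for large $T$. We may thus take $\pi_T=2NT\exp\{-\frac12(\ln T)^{3/2}\}$, and then $p+\pi_T=O(T^{-a})$ for every $a$.

Next, $B\to\infty$, $B=T^{o(1)}$ and $T^{-1/2}\le r\le CT^{-1/2}\ln T$. So Assumption \ref{as:one}(a) and (\ref{eq:size}) hold for large $T$. Moreover $T^{1/2}Br\to\infty$ and $Br=o(T^{-\vartheta})$, and (i) follows from Proposition \ref{pr:screen}.

Under the conditions of (ii), the rest of Assumption \ref{as:one} holds for large $T$, and (\ref{eq:V}) gives $\delta_T=O(B^9T^{-1/2})=o(\tau)$. Since $\tau=o(T^{-\vartheta})$, Theorem \ref{th:main} applies.
\end{proof}

\section{Main lemmas}\label{sec:ml}

Fix $G\in\cG$, and drop it from the notation. Let $(Q_t,g_t)$ equal $(x_tx_t',x_ty_t)$ on $\cE_t$ and $(\Sigma_t,\theta_t)$ otherwise. Since $\cE_t\in\cF_{t-q}$, Assumptions \ref{as:one}(a) and \ref{as:two} and the Cauchy--Schwarz inequality give, almost surely,
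\begin{equation}\label{eq:cond}
\begin{gathered}
\|\E_tQ_t-\Sigma_t\|\le r,\qquad\|\E_tg_t-\theta_t\|\le r,\\
\E_t(a'Q_tc)^2\le B^2\|a\|^2\|c\|^2,\qquad\E_t(a'g_t)^2\le B^2\|a\|^2,
\end{gathered}
\end{equation}
for all $\cF_{t-q}$-measurable vectors $a$ and $c$. We have used $T^{-1/2}\le r$. In this section $b_t^\pm$ and $Z_j$ are computed from $(Q_t,g_t)$ in place of $(x_tx_t',x_ty_t)$, which changes nothing on $\cE$.

The lemmas below are stated under Assumptions \ref{as:one} and \ref{as:two}, for any $\ell\ge1$ that satisfies (\ref{eq:size}). From (\ref{eq:tune}) and (\ref{eq:size}),
\begin{equation}\label{eq:facts}
\frac1{1-\rho}=\frac B\eta\le L\le\frac1r,\qquad \rho^L\le r,\qquad qL\le\frac qr\le Tr,\qquad r\le\frac1{4B},\qquad r\sqrt L\le\frac14 .
\end{equation}

Let $m_t^\pm$ and $z_j$ be the non-random counterparts of $b_t^\pm$ and $Z_j$, computed from $(\Sigma_t,\theta_t)$. With $A_t=I-\eta\Sigma_t$, the recursions are $m_t^\pm=A_tm_{t\mp q}^\pm+\eta\theta_t$. Since $\|A_t\|\le\rho$, any such recursion started at zero obeys
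\begin{equation}\label{eq:m}
\|m_t^\pm\|\le\eta B/(1-\rho)=B^2 .
\end{equation}

\begin{lemma}\label{le:bias}
We have $\ \big\|T^{-1}\sum_{j=1}^Rz_j-\bar\beta_G\big\|\le5B^2r+2KB^5\cC_T$.
\end{lemma}

\begin{proof}
Let $\bar m_t^\pm$ solve the non-random recursions over the whole sample, starting from zero and without restarts. For $t\in I_j$, the difference between $\bar m_t^\pm$ and the value $m_t^\pm$ used for block $j$ is either zero, or a product of at least $L$ matrices $A_s$ applied to a value of $\bar m^\pm$. By (\ref{eq:facts}) and (\ref{eq:m}) its norm is at most $B^2r$. It therefore suffices to show that $e_t^\pm=\mu_t-\bar m_t^\pm$ satisfy
\begin{equation}\label{eq:goal}
\Big\|\frac12\sum_{t=1}^T(e_t^++e_t^-)\Big\|\le4B^2Tr+2KB^5T\cC_T .
\end{equation}

Fix a residue class of dates modulo $q$, and relabel its dates $1,\dots,n$. Put $e_0^+=\mu_1$, $e_{n+1}^-=\mu_n$, $\Delta\mu_1=\Delta\mu_{n+1}=0$ and $\gamma_s=\theta_s-\Sigma_s\mu_s$. Then, for $1\le s\le n$,
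\begin{equation}\label{eq:e}
e_s^+=A_s(e_{s-1}^++\Delta\mu_s)-\eta\gamma_s,\qquad e_s^-=A_s(e_{s+1}^--\Delta\mu_{s+1})-\eta\gamma_s .
\end{equation}
The matrix $H_s=(\eta\Sigma_s)^{-1}-I$ satisfies $H_s=(I+H_s)A_s$ and $\|H_s\|\le\rho/(1-\rho)$. Define
\[
F_{n+1}=H_n,\quad F_s=(I+F_{s+1})A_s,\qquad\qquad P_0=H_1,\quad P_s=(I+P_{s-1})A_s .
\]
By induction $\|F_s\|$ and $\|P_s\|$ are at most $\rho/(1-\rho)$, so that $\|I+F_s\|$ and $\|I+P_s\|$ are at most $B/\eta$.

Multiply the first equation in (\ref{eq:e}) by $I+F_{s+1}$ and the second by $I+P_{s-1}$, and sum over $s$. The sums telescope to
\begin{align*}
\sum_{s=1}^ne_s^+&=F_1e_0^+-F_{n+1}e_n^++\sum_{s=2}^nF_s\Delta\mu_s-\eta\sum_{s=1}^n(I+F_{s+1})\gamma_s,\\
\sum_{s=1}^ne_s^-&=P_ne_{n+1}^--P_0e_1^--\sum_{s=2}^nP_{s-1}\Delta\mu_s-\eta\sum_{s=1}^n(I+P_{s-1})\gamma_s .
\end{align*}
In each line the two boundary terms have total norm at most $(B/\eta)(2B+B^2)\le3B^2L$. Hence
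\begin{equation}\label{eq:half}
\Big\|\frac12\sum_{s=1}^n(e_s^++e_s^-)\Big\|\le3B^2L+B\sum_{s=1}^n\|\gamma_s\|+\frac12\sum_{s=2}^n\|F_s-P_{s-1}\|\,\|\Delta\mu_s\| .
\end{equation}

It remains to compare $F_s$ with $P_{s-1}$. Write $\Delta H_s=H_s-H_{s-1}$. We have $F_n=H_n$, $P_1=H_1$, and
\begin{align*}
F_s-H_s&=(F_{s+1}-H_{s+1}+\Delta H_{s+1})A_s, && s<n,\\
P_s-H_s&=(P_{s-1}-H_{s-1}-\Delta H_s)A_s, && s>1 .
\end{align*}
Iterating these relations gives
\[
\|F_s-H_s\|\le\sum_{t=s+1}^n\rho^{t-s}\|\Delta H_t\|,\qquad \|P_{s-1}-H_{s-1}\|\le\sum_{t=2}^{s-1}\rho^{s-t}\|\Delta H_t\| .
\]
Since $\Delta H_t=-\eta^{-1}\Sigma_t^{-1}(\Delta\Sigma_t)\Sigma_{t-1}^{-1}$, it follows that
\[
\|F_s-P_{s-1}\|\le\sum_{t=2}^n\rho^{|t-s|}\|\Delta H_t\|\le4KB^5\sum_{t=2}^n\rho^{|t-s|}\|\Delta\Sigma_t\| .
\]
Insert this in (\ref{eq:half}) and sum over the $q$ residue classes. The first terms add up to $3B^2qL\le3B^2Tr$. The second terms add up to at most $B^2T^{1/2}\le B^2Tr$, by Assumption \ref{as:one}(c). The third terms add up to at most $2KB^5T\cC_T$, by (\ref{eq:C}). This proves (\ref{eq:goal}).
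\end{proof}

\begin{lemma}\label{le:var}
Let $\cH_j=\cF_{(j+1)qL}$. Then $Z_j$ is $\cH_j$-measurable and, for every unit vector $v$,
\[
\big|\E[v'(Z_j-z_j)\,|\,\cH_{j-4}]\big|\le10B^3qLr,\qquad \E\big[\{v'(Z_j-z_j)\}^2\,\big|\,\cH_{j-4}\big]\le100B^8q^2L .
\]
\end{lemma}

\begin{proof}
The vector $Z_j$ involves only dates with $(j-2)qL<t\le(j+1)qL$. This gives the measurability, and shows that $\cH_{j-4}\subseteq\cF_{t-q}$ for each such date. Write $\E^*=\E(\,\cdot\,|\cH_{j-4})$.

Fix one of the two recursions for block $j$ and one residue class modulo $q$, and drop the superscript $\pm$. Relabel the dates involved as $1,\dots,n$ in increasing order, so that $n\le2L$. Let $a_s=1$ if date $s$ lies in $I_j$, and $a_s=0$ otherwise. We call a vector \emph{predictable at $s$} if it is measurable with respect to the $\sigma$-field defining $\E_s$. Every function of the $(Q_t,g_t)$ with $t<s$ is predictable at $s$. Put
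\[
d_s=b_s-m_s,\qquad X=\sum_{s=1}^na_sv'd_s,\qquad \varepsilon_s(c)=g_s-\theta_s-(Q_s-\Sigma_s)c .
\]

\emph{Step 1: stability.} Let $w$ be predictable at $s$, and put $z=\|w\|$. By (\ref{eq:cond}), (\ref{eq:facts}) and $|G|\le2K$,
\begin{gather*}
w'\E_s(Q_s)w\ge\frac{3z^2}{4B},\qquad \|\E_sg_s\|\le B,\\
\E_s\|Q_sw\|^2\le2KB^2z^2,\qquad \E_s\|g_s-Q_sw\|^2\le2KB^2(1+z)^2 .
\end{gather*}
Since $2KB^2\eta^2=\eta/(2B)$, expanding the squares gives
\begin{align}
\E_s\|(I-\eta Q_s)w\|^2&\le\rho z^2,\label{eq:st1}\\
\E_s\|w+\eta(g_s-Q_sw)\|^2&\le z^2+\frac\eta B\Big\{2B^2z-\frac32z^2+\frac12(1+z)^2\Big\}\notag\\
&\le\Big(1-\frac\eta{2B}\Big)z^2+\frac\eta{2B}\,10B^4 .\label{eq:st2}
\end{align}
The last step uses $(2B^2+1)z\le z^2/2+9B^4/2$.

\emph{Step 2: a predictable representation.} We claim that, for either recursion,
\begin{equation}\label{eq:rep}
X=\sum_{s=1}^nw_s'\varepsilon_s(c_s),\qquad \E^*\big[\|w_s\|^2(1+\|c_s\|)^2\big]\le25B^6,
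\end{equation}
where $w_s$ and $c_s$ are predictable at $s$.

For the forward recursion, $d_s=A_sd_{s-1}+\eta\varepsilon_s(b_{s-1})$ with $d_0=0$. So the representation holds with $c_s=b_{s-1}$ and the non-random vectors $w_s=\eta\sum_{t\ge s}a_tA_{s+1}\cdots A_tv$, where an empty product is the identity. Here $\|w_s\|\le\eta/(1-\rho)=B$, and induction on (\ref{eq:st2}) gives $\E^*\|c_s\|^2\le10B^4$. Since $1+\sqrt{10}<5$, (\ref{eq:rep}) follows.

For the backward recursion the iterates are not predictable, so we place the randomness in the weights instead. We have $d_s=(I-\eta Q_s)d_{s+1}+\eta\varepsilon_s(m_{s+1})$ with $d_{n+1}=0$, and hence
\[
d_t=\eta\sum_{s\ge t}(I-\eta Q_t)\cdots(I-\eta Q_{s-1})\,\varepsilon_s(m_{s+1}).
\]
As the $Q_s$ are symmetric, the representation holds with $c_s=m_{s+1}$ and
\[
w_1=\eta a_1v,\qquad w_{s+1}=(I-\eta Q_s)w_s+\eta a_{s+1}v .
\]
These weights are predictable. By (\ref{eq:st1}) and Minkowski's inequality, $(\E^*\|w_s\|^2)^{1/2}\le\eta/(1-\sqrt\rho)\le2B$. By (\ref{eq:m}), $1+\|c_s\|\le2B^2$. This proves (\ref{eq:rep}).

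\emph{Step 3: moments.} Put $U_s=w_s'\varepsilon_s(c_s)$. It differs from $w_s'(g_s-Q_sc_s)$ by a predictable quantity, so (\ref{eq:cond}) gives
\[
|\E_sU_s|\le r\|w_s\|(1+\|c_s\|),\qquad \E_s(U_s-\E_sU_s)^2\le B^2\|w_s\|^2(1+\|c_s\|)^2 .
\]
The $U_s-\E_sU_s$ are martingale differences. Therefore, by (\ref{eq:rep}) and $r\sqrt L\le1/4$,
\[
|\E^*X|\le10B^3Lr,\qquad(\E^*X^2)^{1/2}\le5B^4\sqrt{2L}+10B^3Lr\le10B^4\sqrt L .
\]
Finally, $v'(Z_j-z_j)$ is one half of the sum of $2q$ variables of the form $X$. The triangle and Minkowski inequalities complete the proof.
\end{proof}

\begin{lemma}\label{le:dev}
For every $G\in\cG$ and every unit vector $v\in\mathbb R^G$,
\[
\Pr\Big(\cE\cap\big\{|\hat\beta_\ell(G,v)-v'\bar\beta_G|>105B^4r+2KB^5\cC_T\big\}\Big)\le2e^{-\ell}.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:m}) and (\ref{eq:facts}), $|v'z_j|\le qLB^2\le M/2$ and $R\le2T/(qL)$. In view of Lemma \ref{le:var}, we may apply Lemma \ref{le:clip} with $W_j=v'Z_j$, $w_j=v'z_j$, $\nu=4$, $\epsilon=10B^3qLr$ and $\sigma^2=100B^8q^2L$. The three terms of its bound satisfy
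\[
R\epsilon\le20B^3Tr,\qquad R\sigma^2/M\le40B^4Tr,\qquad 8M\ell=40B^4Tr .
\]
Divide by $T$ and add the bound of Lemma \ref{le:bias}.
\end{proof}

\section{A supplementary lemma}\label{sec:sl}

The following inequality is of a standard type. It combines clipping with the splitting argument of Hoeffding (1963).

\begin{lemma}\label{le:clip}
Let $W_1,\dots,W_R$ be adapted to a filtration $(\cH_j)_{j\in\mathbb Z}$, and let $w_1,\dots,w_R$ be numbers with $|w_j|\le M/2$. Suppose that, for some integer $\nu\ge1$ and all $j$,
\[
|\E(W_j-w_j\,|\,\cH_{j-\nu})|\le\epsilon,\qquad\E[(W_j-w_j)^2\,|\,\cH_{j-\nu}]\le\sigma^2 .
\]
Then, for every $\ell>0$, with probability at least $1-2e^{-\ell}$,
\[
\Big|\sum_{j=1}^R\{\psi_M(W_j)-w_j\}\Big|\le R\epsilon+R\sigma^2/M+2\nu M\ell .
\]
\end{lemma}

\begin{proof}
Put $Y_j=\psi_M(W_j)-w_j$. Then $|Y_j|\le\min(3M/2,|W_j-w_j|)$, and
\[
|\psi_M(W_j)-W_j|\le\max(|W_j-w_j|-M/2,\,0)\le(W_j-w_j)^2/(2M).
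\]
Let $h=1/(2M)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E(e^{\pm hY_j}\,|\,\cH_{j-\nu})\le1+h\Big(\epsilon+\frac{\sigma^2}{2M}\Big)+h^2\sigma^2\le\exp\{h(\epsilon+\sigma^2/M)\}.
\]
Apply this bound successively within each residue class of $j$ modulo $\nu$, and combine the $\nu$ classes by H\"older's inequality. The result is
\[
\E\exp\Big(\pm\frac h\nu\sum_{j=1}^RY_j\Big)\le\exp\Big\{\frac h\nu R(\epsilon+\sigma^2/M)\Big\}.
\]
Markov's inequality, applied for each sign, completes the proof.
\end{proof}

\end{document}
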